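# One statistic for all hypotheses: the exact efficiency of multistage tests for autoregressive data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a one-parameter exponential family, 3-stage tests based on the sample mean are asymptotically optimal for every pair of hypotheses. We ask how close a single statistic can come to this when the data are dependent. For the Gaussian first-order autoregression, one statistic can have asymptotic relative efficiency at least $e_0\le1$ under the null and at least $e_1\le1$ under the alternative, for all pairs of hypotheses at once, if and only if
$$e_0\,e_1\le(\log 2)^2 .$$
The bound is attained by a closed-form estimator and a 3-stage test with an explicit, non-asymptotic design. Under a convergence condition on the statistic, continuous monitoring with arbitrary boundaries cannot improve on it. For $e_0=e_1=\log2$ the estimator differs from the Yule–Walker estimator by $O_P(1/n)$, although the worst-case efficiency of the latter is zero. For general families we give a necessary and sufficient condition that involves three parameter values at a time. Efficiency $\log 2$ remains attainable for contractive vector autoregressions of any dimension, whereas no positive pair of efficiencies can be guaranteed for a two-state Markov chain.

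## 1. Introduction

A multistage test is usually run by computing one summary of the data at the end of each stage and comparing it with critical values. When the summary is an estimate of the parameter, it can be computed and reported without reference to the hypotheses, which enter only through the critical values and the stage sizes. For iid data from a one-parameter exponential family this convenience costs nothing. The sequential probability ratio test (SPRT) [15] and Lorden's asymptotically optimal 3-stage test [10] can both be written in terms of the sample mean, whichever two parameter values are tested.

Much of the later theory, e.g. [2, 17], concerns the number and sizes of the stages. Xing and Fellouris [16] extended Lorden's test to dependent data and to a general statistic. They expressed its asymptotic relative efficiencies under the two hypotheses, $\mathrm{ARE}_0$ and $\mathrm{ARE}_1$, through the large deviations of that statistic. In each of their two dependent examples they considered two statistics. The log-likelihood ratio is fully efficient, but it changes with the hypotheses. The other statistic, the Yule–Walker estimator for an autoregression or the sample mean for a Markov chain, serves all hypotheses but is inefficient.

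Is this loss due to the particular estimators, or must every statistic that serves all hypotheses suffer it? Here we answer this question. For the autoregression we determine exactly which pairs of efficiencies one statistic can guarantee, and we construct the optimal statistics. The best common efficiency is $\log2\approx0.693$. It is attained by
$$
\frac{\sqrt{U_n}-\sqrt{V_n}}{\sqrt{U_n}+\sqrt{V_n}},
$$
where $U_n$ and $V_n$ are empirical Kullback–Leibler distances from the two unit-root models. The matching upper bound holds for fully sequential tests as well, so it is not an artifact of the 3-stage design. We then treat general one-parameter families.

The closest earlier work is in estimation theory. The efficiencies of [16] compare the error exponent of an estimator with Bahadur's bound [1], whose role in sequential testing is studied in [4]. Kester and Kallenberg [9] showed that maximum likelihood attains this bound in convex exponential families, and that in curved families no estimator does so in general. Fu [7] related the loss of maximum likelihood at small deviations to statistical curvature. Bercu, Gamboa and Rouault [3] computed the exponents of the Yule–Walker and least squares estimators. Sutter, Van Parys and Kuhn [12] studied optimality under a one-sided constraint on the exponent, including for autoregressions.

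It was therefore to be expected that some loss is unavoidable. To our knowledge, its exact size, the estimators that minimize it, and its persistence under continuous monitoring are new. Our construction for general families adapts the large deviation minimax rule of Puhalskii and Spokoiny [11], together with the idea of building estimators from pairwise tests [5]. See also [14] for finitely many iid hypotheses.

Section 2 formulates the problem. Section 3 introduces the statistic and its 3-stage test, and Section 4 shows that they cannot be improved. Section 5 treats general families, Section 6 contains examples, and Section 7 concludes. The longer proofs are in Appendices A, B and C.

Throughout, logarithms are natural and $L\equiv\log2$. We write $x\lesssim y$ for $\limsup x/y\le1$, and $\wedge$ and $\vee$ for minimum and maximum. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

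## 2. Problem formulation

Let $X\equiv\{X_n,\ n\in\mathbb N\}$ have distribution $\mathbb P_\mu$, where $\mu$ lies in an open interval $M$, and let $\mathcal F_n\equiv\sigma(X_1,\dots,X_n)$. We assume that these distributions are mutually absolutely continuous on each $\mathcal F_n$, and that
$$
\frac1n\Lambda_n(\kappa,\mu)\to I(\kappa,\mu)\quad\mathbb P_\kappa\text{-a.s.},\qquad\text{where }\ \Lambda_n(\kappa,\mu)\equiv\log\frac{d\mathbb P_\kappa}{d\mathbb P_\mu}(\mathcal F_n).
\tag{2.1}
$$
The function $I$ is assumed continuous on $M^2$ and positive off the diagonal.

### 2.1. Tests

For hypotheses $\mu_0<\mu_1$ in $M$, set $I_0\equiv I(\mu_0,\mu_1)$ and $I_1\equiv I(\mu_1,\mu_0)$. Let $\mathcal C(\alpha,\beta)$ be the class of sequential tests $(\tau,d)$ with $\mathbb P_{\mu_0}(d=1)\le\alpha$ and $\mathbb P_{\mu_1}(d=0)\le\beta$. Our benchmarks are
$$
\mathcal L_0\equiv|\log\beta|/I_0,\qquad\mathcal L_1\equiv|\log\alpha|/I_1 .
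$$
As $\alpha,\beta\to0$, these are first-order lower bounds on $\mathbb E_{\mu_0}[\tau]$ and $\mathbb E_{\mu_1}[\tau]$ in $\mathcal C(\alpha,\beta)$ [13, Section 3.4]. The SPRT attains them in all the examples of [16].

A *statistic* is a real-valued adapted sequence $T\equiv\{T_n\}$ that does not depend on $\mu_0,\mu_1,\alpha,\beta$. We call it *consistent* if there is a strictly increasing function $J$ such that $T_n\to J(\mu)$ $\mathbb P_\mu$-a.s. for every $\mu\in M$. A *boundary test* based on $T$ has the form
$$
\tau\equiv\inf\{n:\ T_n\le l_n\ \text{ or }\ T_n>u_n\},\qquad d\equiv1\{T_\tau>u_\tau\},
$$
with deterministic boundaries $-\infty\le l_n\le u_n\le\infty$. The 3-stage and 4-stage tests of [16] are boundary tests whose boundaries are finite at only a few times.

### 2.2. Goals

We measure the worst-case efficiency of a statistic in two ways. The first is that of [16]. For $e_0,e_1\in(0,1]$, we say that $T$ *guarantees* $(e_0,e_1)$ if there is a strictly increasing $J:M\to\mathbb R$ such that
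$$
\begin{aligned}
\limsup_n\frac1n\log\mathbb P_\mu(T_n\le J(\kappa))&\le-e_0\,I(\kappa,\mu)\qquad\text{for all }\kappa<\mu,\\
\limsup_n\frac1n\log\mathbb P_\mu(T_n>J(\kappa))&\le-e_1\,I(\kappa,\mu)\qquad\text{for all }\kappa>\mu.
\end{aligned}
\tag{2.2}
$$
When $T$ satisfies the assumptions of [16, Subsection 4.2] for every pair of hypotheses, and $J$ is its limit, (2.2) says precisely that $\mathrm{ARE}_0\ge e_0$ and $\mathrm{ARE}_1\ge e_1$ for every pair.

The second measure allows any boundaries. Let $\mathcal L_i^T$ be the infimum of $\mathbb E_{\mu_i}[\tau]$ over the boundary tests in $\mathcal C(\alpha,\beta)$ based on $T$, and set
$$
\mathcal E_i(T)\equiv\inf_{\mu_0<\mu_1}\ \limsup_{\alpha,\beta\to0}\ \frac{\mathcal L_i}{\mathcal L_i^T},\qquad i\in\{0,1\}.
$$
Our goal is to find the best efficiencies in each sense, and to attain them with three stages.

### 2.3. The first-order autoregression

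Our main model is that of [16, Subsection 7.2]:
$$
X_n=\mu X_{n-1}+\epsilon_n,\qquad X_0=0,\qquad\mu\in M=(-1,1),
\tag{2.3}
$$
with iid standard Gaussian $\epsilon_n$. Here
$$
I(\kappa,\mu)=\frac{(\kappa-\mu)^2}{2(1-\kappa^2)} .
$$
This increases when either argument moves away from the other, since $(\kappa-\mu)/\sqrt{1-\kappa^2}$ is increasing in $\kappa$.

By [3, 16], the Yule–Walker estimator $\sum_{i\le n}X_{i-1}X_i/\sum_{i\le n}X_i^2$ has $\mathrm{ARE}_i=\log(1+2I_i)/(2I_i)$. This is about $0.64$ when $\mu_1=-\mu_0=0.5$ and about $0.17$ when $\mu_1=-\mu_0=0.9$. Its infimum is zero.

## 3. The statistic and its 3-stage test

In this section we consider model (2.3) and fix $e_0,e_1\in(0,1]$ with $e_0e_1\le L^2$.

### 3.1. The statistic

Define
$$
S_n^\pm\equiv\frac1n\sum_{i=1}^n(X_i\pm X_{i-1})^2,\qquad
s_n\equiv\frac{S_n^+S_n^-}{S_n^++S_n^-},\qquad
W_n\equiv1+\log s_n,
$$
and set $U_n\equiv S_n^+-W_n$ and $V_n\equiv S_n^--W_n$. Almost surely $S_n^\pm>0$, and then $S_n^\pm>s_n\ge W_n$, so $U_n$ and $V_n$ are positive. The proposed statistic is
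$$
T_n^*\equiv\frac{Z_n-1}{Z_n+1},\qquad
Z_n\equiv\operatorname{median}\left\{\frac{e_0}{V_n},\ \sqrt{\frac{U_n}{V_n}},\ \frac{U_n}{e_1}\right\}.
\tag{3.1}
$$
We show in Appendix A that $U_nV_n\ge L^2$. Hence for $e_0=e_1=L$ the median is always $\sqrt{U_n/V_n}$, and $T^*$ is the estimator displayed in the Introduction.

The analysis rests on the quantity
$$
H_n(\mu)\equiv\frac12\left[\Big(\frac{1-\mu}2\Big)^2S_n^++\Big(\frac{1+\mu}2\Big)^2S_n^--W_n\right].
$$
It is the Kullback–Leibler rate, relative to $\mathbb P_\mu$, of an autoregression whose coefficient and innovation variance are both fitted to the data. Note that $U_n=2H_n(-1)$ and $V_n=2H_n(1)$. The first of the following lemmas is deterministic. The second is a Gaussian counterpart of the method of types.

**Lemma 3.1.** *For every $\mu\in M$,*
$$
H_n(\mu)\ge e_1I(T_n^*,\mu)\ \text{ if }\mu\le T_n^*,\qquad
H_n(\mu)\ge e_0I(T_n^*,\mu)\ \text{ if }\mu\ge T_n^*.
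$$

**Lemma 3.2.** *For every $n\in\mathbb N$, $\mu\in M$ and $t\ge0$,*
$$
\mathbb P_\mu(H_n(\mu)\ge t)\le B_n(t)\equiv21\,n\,(1+t)\,e^{-nt}.
$$

*Proofs.* Appendix A. ∎

**Theorem 3.1.** *For every $n\in\mathbb N$ and $\kappa,\mu\in M$,*
$$
\begin{aligned}
\mathbb P_\mu(T_n^*\le\kappa)&\le B_n\big(e_0I(\kappa,\mu)\big)\qquad\text{if }\kappa<\mu,\\
\mathbb P_\mu(T_n^*\ge\kappa)&\le B_n\big(e_1I(\kappa,\mu)\big)\qquad\text{if }\kappa>\mu.
\end{aligned}
$$
*In particular, $T^*$ is consistent and guarantees $(e_0,e_1)$, with $J(\mu)=\mu$.*

*Proof.* If $T_n^*\ge\kappa>\mu$, then $H_n(\mu)\ge e_1I(T_n^*,\mu)\ge e_1I(\kappa,\mu)$ by Lemma 3.1, so Lemma 3.2 applies. The other tail is handled in the same way. Consistency follows from the Borel–Cantelli lemma. ∎

**Remark.** Suppose that $e_0,e_1<1$, and let $\rho_n\equiv(S_n^+-S_n^-)/(S_n^++S_n^-)$, which is Burg's estimator [6]. Under $\mathbb P_\mu$ we have $s_n=1+O_P(n^{-1/2})$, so $s_n-W_n=O_P(1/n)$. Since $S_n^\pm-s_n=(S_n^\pm)^2/(S_n^++S_n^-)$, it follows that $U_nV_n\to1$ and $Z_n=S_n^+/S_n^-+O_P(1/n)$. Thus $T_n^*$ is within $O_P(1/n)$ of $\rho_n$, and hence of the Yule–Walker estimator. The gain in the tails leaves the limiting normal distribution unchanged.

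### 3.2. The 3-stage test

We use the 3-stage scheme of [10, 16]. The test stops at the first of the following events:

- at time $n_0$, it accepts the null hypothesis if $T^*_{n_0}\le\kappa_0$;
- at time $n_1$, it rejects the null hypothesis if $T^*_{n_1}>\kappa_1$;
- at time $N$, it stops in any case, and rejects if and only if $T^*_N>K$.

The thresholds are
$$
\kappa_0\equiv\mu_0+\eta,\qquad K\equiv\frac{\mu_0+\mu_1}2,\qquad\kappa_1\equiv\mu_1-\eta,\qquad
\eta\equiv\frac{\mu_1-\mu_0}2\wedge|\log(\alpha\vee\beta)|^{-1/3}.
$$
For $t>0$, let $\nu(t,\gamma)$ be the least $m$ such that $B_n(t)\le\gamma$ for all $n\ge m$. The sample sizes are
$$
\begin{gathered}
n_0\equiv\nu\big(e_0I(\kappa_0,\mu_1),\beta/2\big),\qquad
n_1\equiv\nu\big(e_1I(\kappa_1,\mu_0),\alpha/2\big),\\
N\equiv1+\max\Big\{\nu\big(e_0I(K,\mu_1),\beta/2\big),\ \nu\big(e_1I(K,\mu_0),\alpha/2\big)\Big\}.
\end{gathered}
$$
Each $B_n$ is decreasing, so $N>n_0\vee n_1$. We denote this test by $(\tau^*,d^*)$.

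#### 3.2.1. Error control

The design needs no simulation, and it controls the errors over the composite one-sided hypotheses.

**Theorem 3.2.** *For all $\alpha,\beta\in(0,1)$,*
$$
\sup_{\mu\le\mu_0}\mathbb P_\mu(d^*=1)\le\alpha,\qquad\sup_{\mu\ge\mu_1}\mathbb P_\mu(d^*=0)\le\beta .
$$

*Proof.* For $\mu\le\mu_0$, Theorem 3.1 and the monotonicity of $I$ and $B_n$ give
$$
\mathbb P_\mu(d^*=1)\le B_{n_1}\big(e_1I(\kappa_1,\mu_0)\big)+B_N\big(e_1I(K,\mu_0)\big)\le\alpha .
$$
The second bound is symmetric. ∎

#### 3.2.2. The average sample size

We work in the regime in which [16] analyzes its 3-stage test.

**Theorem 3.3.** *Let $\alpha,\beta\to0$ so that $|\log\beta|^{1/r}\lesssim|\log\alpha|\lesssim|\log\beta|^r$ for some $r\ge1$. Then, for every pair $\mu_0<\mu_1$,*
$$
\mathbb E_{\mu_0}[\tau^*]\lesssim\mathcal L_0/e_0,\qquad\mathbb E_{\mu_1}[\tau^*]\lesssim\mathcal L_1/e_1 .
\tag{3.2}
$$

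*Proof.* By the definition of the test,
$$
\mathbb E_{\mu_0}[\tau^*]\le n_0+N\,\mathbb P_{\mu_0}(T^*_{n_0}>\kappa_0).
\tag{3.3}
$$
As $\gamma\to0$, we have $\nu(t,\gamma)\sim|\log\gamma|/t$ uniformly for $t$ in compact subsets of $(0,\infty)$. Since $\eta\to0$, this gives $n_0\sim\mathcal L_0/e_0$ and $N=O(|\log\beta|^r)$.

The probability in (3.3) is at most $B_{n_0}(e_1\eta^2/2)$, and eventually $n_0\eta^2\ge c|\log\beta|^{1/3}$ for some $c>0$. So the last term of (3.3) tends to zero. The proof under $\mu_1$ is symmetric. ∎

**Remark.** The same argument applies, in any model, to any statistic $T$ that guarantees $(e_0,e_1)$. Fix a small $\eta$, use the thresholds $J(\kappa_0),J(K),J(\kappa_1)$, and replace $\nu(t,\gamma)$ by $\lceil(1+\eta)|\log\gamma|/t\rceil$. By (2.2), the test belongs to $\mathcal C(\alpha,\beta)$ for small $\alpha,\beta$, and the probability in (3.3) is exponentially small in $n_0$. Letting $\eta\to0$ slowly enough yields (3.2). In particular, $\mathcal E_i(T)\ge e_i$.

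## 4. Upper bounds on the efficiency

### 4.1. Comparison with a distribution outside the model

Return to the general setting. We call a distribution $\mathbb Q$ of $X$ a *comparison distribution* if it is equivalent to the $\mathbb P_\mu$ on each $\mathcal F_n$ and, for every $\mu\in M$, there is a finite constant $I(\mathbb Q,\mu)$ such that
$$
\frac1n\log\frac{d\mathbb Q}{d\mathbb P_\mu}(\mathcal F_n)\to I(\mathbb Q,\mu)\qquad\mathbb Q\text{-a.s.}
$$
A real-valued statistic has to place data from $\mathbb Q$ on one side of $J(\kappa)$ or the other. The next lemma gives the cost of each choice.

**Lemma 4.1.** *Let $\mathbb Q$ be a comparison distribution and let $\mu_0<\kappa<\mu_1$. Consider the alternative*
$$
e_0\,I(\kappa,\mu_1)\le I(\mathbb Q,\mu_1)\qquad\text{or}\qquad e_1\,I(\kappa,\mu_0)\le I(\mathbb Q,\mu_0).
\tag{4.1}
$$

*(i) If some statistic guarantees $(e_0,e_1)$, then (4.1) holds.*

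*(ii) Let $T$ be consistent and $e_i=\mathcal E_i(T)$. The first inequality in (4.1) holds if $\mathbb Q(\limsup_nT_n<J(\kappa))>0$. The second holds if $\mathbb Q(\liminf_nT_n>J(\kappa))>0$.*

*(iii) If $T$ is consistent and converges $\mathbb Q$-a.s. in $[-\infty,\infty]$, then (4.1) holds with $e_i=\mathcal E_i(T)$.*

*Proof.* Appendix B. ∎

### 4.2. The exact trade-off for the autoregression

We can now state the main result.

**Theorem 4.1.** *Consider model (2.3).*

*(i) For $e_0,e_1\in(0,1]$, some statistic guarantees $(e_0,e_1)$ if and only if $e_0e_1\le(\log2)^2$.*

*(ii) If $T$ is consistent, and converges almost surely when $X$ is iid $N(0,1/2)$, then*
$$
\mathcal E_0(T)\,\mathcal E_1(T)\le(\log2)^2 .
$$
*When $e_0e_1=(\log2)^2$, the statistic (3.1) satisfies these assumptions and has $\mathcal E_i(T^*)=e_i$ for $i\in\{0,1\}$.*

*(iii) If $T$ is consistent and is unchanged when $X$ is multiplied by a positive constant, then $\mathcal E_0(T)=\mathcal E_1(T)=0$.*

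*Proof.* Let $\mathbb Q_{\rho,\sigma}$ be the distribution of $\sigma X$ when $X$ has distribution $\mathbb P_\rho$. By the strong law for the sample autocovariances, it is a comparison distribution, with
$$
I(\mathbb Q_{\rho,\sigma},\mu)=\tfrac12\Big[\sigma^2\big(1+2I(\rho,\mu)\big)-1-\log\sigma^2\Big].
\tag{4.2}
$$
For $\rho=0$ and $\sigma^2=1/2$ this equals $L/2-(1-\mu^2)/4$, which is less than $L/2$.

Suppose that $e_0e_1>L^2$, and define $\kappa$ by $(1+\kappa)/(1-\kappa)=\sqrt{e_0/e_1}$. As $\mu_0\to-1$ and $\mu_1\to1$, both $e_0I(\kappa,\mu_1)$ and $e_1I(\kappa,\mu_0)$ tend to $\sqrt{e_0e_1}/2>L/2$. So (4.1) fails for some $\mu_0<\kappa<\mu_1$. Parts (i) and (iii) of Lemma 4.1 now give the upper bounds in (i) and (ii).

Attainment follows from Theorems 3.1 and 3.3. The statistic $T_n^*$ converges under every $\mathbb Q_{\rho,\sigma}$, because it is a continuous function of $(S_n^+,S_n^-)$.

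For (iii), invariance gives $T_n\to J(\rho)$ almost surely under $\mathbb Q_{\rho,\sigma}$. Apply Lemma 4.1(ii) with $\rho<\kappa<\mu_1$ and $\sigma^{-2}=1+2I(\rho,\mu_1)$, and let $\rho\uparrow\kappa$. We obtain
$$
\mathcal E_0(T)\le\frac{\log(1+2I(\kappa,\mu_1))}{2I(\kappa,\mu_1)},
$$
which tends to zero as $\kappa\to-1$. The proof for $\mathcal E_1$ is symmetric. ∎

**Remarks.** 1) Part (iii) covers the Yule–Walker estimator, Burg's estimator, and the least squares estimator, which here is the unconstrained maximum likelihood estimator. No choice of boundaries gives any of them a positive worst-case efficiency.

2) Two statistics suffice for full efficiency. Use (3.1) with $(e_0,e_1)=(1,L^2)$ at time $n_0$, with $(L^2,1)$ at time $n_1$, and with either at time $N$. The proofs of Theorems 3.2 and 3.3 show that the resulting test is asymptotically optimal under both hypotheses, for every pair.

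3) The convergence condition in (ii) holds for every continuous function of finitely many sample autocovariances. It cannot simply be dropped, because the two statistics of the previous remark could be merged into one by alternating between them at even and odd times.

## 5. A necessary and sufficient condition

We now consider a general family. For $\mu_0,\mu_1\in M$ and $\theta\in\mathbb R$, set
$$
\phi(\theta;\mu_0,\mu_1)\equiv\limsup_n\frac1n\log\mathbb E_{\mu_0}\big[\exp\{\theta\Lambda_n(\mu_1,\mu_0)\}\big].
$$
We use three assumptions.

**(A1)** For each $\mu$, the function $I(\cdot,\mu)$ is non-increasing to the left of $\mu$ and non-decreasing to its right.

**(A2)** For each $\mu$ and each $p>1$, we have $\phi(p;\mu',\mu)\to0$ as $\mu'\to\mu$.

**(A3)** For each pair $\mu_0<\mu_1$ and each $h\in(-I_0,I_1)$, the limits
$$
\begin{aligned}
\psi_0(h)&\equiv-\lim_n\tfrac1n\log\mathbb P_{\mu_0}\big(\Lambda_n(\mu_1,\mu_0)>nh\big),\\
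\psi_1(h)&\equiv-\lim_n\tfrac1n\log\mathbb P_{\mu_1}\big(\Lambda_n(\mu_1,\mu_0)\le nh\big)
\end{aligned}
$$
exist, and $\psi_0(h)=\max_{0<\theta<1}\{\theta h-\phi(\theta;\mu_0,\mu_1)\}$. Moreover, $\psi_0(h)\to0$ as $h\downarrow-I_0$, and $\psi_1(h)\to0$ as $h\uparrow I_1$.

Assumption (A3) holds under the Gärtner–Ellis conditions of [16, Subsection 5.3].

**Theorem 5.1.** *Let $e_0,e_1\in(0,1]$, and consider the following condition: for all $\mu_0<\kappa<\mu_1$ in $M$ there is a $\theta\in(0,1)$ such that*
$$
(1-\theta)\,e_1I(\kappa,\mu_0)+\theta\,e_0I(\kappa,\mu_1)\le-\phi(\theta;\mu_0,\mu_1).
\tag{5.1}
$$

*(i) Under (A1) and (A2), this condition implies that some statistic guarantees $(e_0,e_1)$.*

*(ii) Under (A3), this condition holds whenever some statistic guarantees $(e_0,e_1)$.*

*Proof.* Appendix C. ∎

**Remark.** Inequality (5.1) says that some fixed-sample-size test of $\mu_0$ against $\mu_1$ has error exponents at least $e_1I(\kappa,\mu_0)$ and $e_0I(\kappa,\mu_1)$, as in Hoeffding's trade-off [8]. Part (i) shows that such tests, one for each triple, can be merged into a single statistic at no cost in the exponents.

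## 6. Examples

For iid data from a one-parameter exponential family, the sample mean guarantees $(1,1)$ [16, Subsection 7.1]. We consider three dependent models. Let $g(x)\equiv\log(1+x)/x$.

### 6.1. A vector autoregression

Let $X_n=\mu\,\Gamma X_{n-1}+\epsilon_n$ in $\mathbb R^k$, with $X_0=0$, $\mu\in(-1,1)$, and iid $N(0,\mathrm{Id})$ innovations. Here $\Gamma\ne0$ is a known matrix of operator norm at most one, for instance the normalized adjacency matrix of a network. It need not be symmetric. The next result shows that, for equal efficiencies, the scalar model is the worst case.

**Theorem 6.1.** *For every $k$ and every such $\Gamma$, some statistic guarantees $(\log2,\log2)$.*

*Proof.* Appendix C. ∎

### 6.2. An autoregression with a restricted coefficient

The loss in Theorem 4.1 is largest near the unit roots, but some loss occurs on every interval.

**Corollary 6.1.** *In model (2.3), restrict $\mu$ to an interval $(c-a,c+a)\subseteq(-1,1)$. Some statistic guarantees $(e,e)$ if and only if*
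$$
e\le g\Big(\frac{a^2}{1-c^2}\Big).
$$

*Proof.* Appendix C. ∎

On $(-0.5,0.5)$, for example, the best guarantee is about $0.89$, against $0.64$ for the Yule–Walker estimator.

### 6.3. A two-state Markov chain

As in [16, Subsection 7.3.1], let $X$ be a Markov chain on $\{0,1\}$, started at $0$, whose transition matrix has rows $(p,1-p)$ and $(1-\mu,\mu)$. The value $p\in(0,1)$ is known and $\mu\in(0,1)$. With $\operatorname{Ber}$ denoting the Bernoulli divergence,
$$
I(\kappa,\mu)=\frac{1-p}{2-p-\kappa}\operatorname{Ber}(\kappa\|\mu).
$$

**Corollary 6.2.** *In this model no statistic guarantees a pair of positive efficiencies. If $T$ is consistent and converges almost surely under every two-state chain with positive transition probabilities, then $\mathcal E_0(T)\,\mathcal E_1(T)=0$.*

*Proof.* Let $\mathbb Q$ be the chain with rows $(1-\delta,\delta)$ and $(1/2,1/2)$. Its stationary probability of state $1$ is at most $2\delta$, so
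$$
I(\mathbb Q,\mu)\le\operatorname{Ber}(1-\delta\|p)+2\delta\operatorname{Ber}(1/2\|\mu).
$$
Apply part (i) or part (iii) of Lemma 4.1 with $\kappa=1/2$, and let $\mu_0=1-\mu_1\to0$. This gives $e_0\wedge e_1\le2\delta\,(3/2-p)/(1-p)$. Now let $\delta\to0$. ∎

## 7. Conclusion

The three examples of [16] behave alike when the statistic may be tailored to the hypotheses. They separate when one statistic must serve all hypotheses. The best product of worst-case efficiencies is $1$ for the exponential family, $(\log2)^2$ for the autoregression, and $0$ for the Markov chain. For the autoregression, three deterministic stages and a closed-form estimator attain every point of the optimal trade-off.

These are first-order, worst-case statements. We do not claim that $T^*$ improves on the Yule–Walker estimator for every pair of hypotheses. The factor $21n(1+t)$ in Lemma 3.2 has not been optimized, so at moderate error levels the simulation-based design of [16], applied to $T^*$, may be preferable. As in [16], the innovation variance is known, and Theorem 4.1(iii) shows that an efficient statistic must use it. The constant for non-Gaussian innovations, and the full trade-off between $e_0$ and $e_1$ in closed form for vector autoregressions, remain to be found.

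## Appendix A

Here we prove the two lemmas of Section 3. We drop the subscript $n$ and write $\xi\equiv(1-\mu)/2$ and $\zeta\equiv(1+\mu)/2$, so that $\xi+\zeta=1$.

*Proof of Lemma 3.1.* The argument holds for arbitrary positive numbers $S^+$ and $S^-$. Set
$$
D\equiv s-W=s-1-\log s\ge0,\qquad G\equiv\sqrt{UV}.
$$
We have $U=(S^+-s)+D$, $V=(S^--s)+D$ and $(S^+-s)(S^--s)=s^2$. By the Cauchy–Schwarz inequality,
$$
G\ge s+D=2s-1-\log s .
$$
The right side is smallest at $s=1/2$, where it equals $L$. Since $W=s-D$, we obtain
$$
G\ge L,\qquad G\ge W,\qquad G^2-W^2\ge4sD .
\tag{A.1}
$$

Exchanging $S^+$ with $S^-$, $e_0$ with $e_1$, and $\mu$ with $-\mu$ leaves $H$ unchanged and replaces $T^*$ by $-T^*$. We may therefore assume $e_0\le e_1$. Then $e_0\le L\le G$ and $e_0e_1\le G^2$, so $e_0/V$ is the smallest of the three numbers in (3.1). Hence
$$
Z=\lambda\sqrt{U/V},\qquad\lambda\equiv1\wedge(G/e_1).
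$$
Put $x\equiv\xi\sqrt U$ and $y\equiv\zeta\sqrt V$. Direct substitution gives
$$
2H(\mu)=x^2+y^2-2\frac WG\,xy,\qquad
2I(T^*,\mu)=\frac{(Z\xi-\zeta)^2}Z=\frac{(\lambda x-y)^2}{\lambda G},
$$
and $\mu\le T^*$ if and only if $y\le\lambda x$. By (A.1), $2H(\mu)\ge(x-y)^2$.

*Case 1: $y\le\lambda x$.* Here $0\le\lambda x-y\le\lambda(x-y)$, so
$$
2e_1I(T^*,\mu)\le\frac{e_1\lambda}G(x-y)^2\le2H(\mu).
$$

*Case 2: $y>\lambda x$ and $\lambda=1$.* Here $2e_0I(T^*,\mu)=(e_0/G)(x-y)^2\le2H(\mu)$.

*Case 3: $y>\lambda x$ and $\lambda=G/e_1<1$.* Since $e_1\le1$, we have $G\le\lambda<1$, and therefore
$$
2e_0I(T^*,\mu)=\frac{e_0e_1}{G^2}(y-\lambda x)^2\le\frac{L^2}{G^2}(y-Gx)^2 .
\tag{A.2}
$$
If $W\le G^2$, then $2H(\mu)\ge x^2+y^2-2Gxy\ge(y-Gx)^2$, and the claim follows from $L\le G$.

Otherwise $L^2\le G^2<W\le G<1$, so $t\equiv1-W=-\log s$ lies in $(0,0.52)$. From $D=e^{-t}-1+t\ge(t^2/2)(1-t/3)$ and (A.1),
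$$
G^2-W^2\ge2e^{-t}(1-t/3)\,t^2\ge0.98\,t^2 .
$$
With $w\equiv W/G\in(0,1)$ we have $2H(\mu)=(y-wx)^2+(1-w^2)x^2$. The Cauchy–Schwarz inequality gives
$$
(y-Gx)^2\le2H(\mu)\left[1+\frac{(w-G)^2}{1-w^2}\right]
=2H(\mu)\,G^2\left[1+\frac{t^2}{G^2-W^2}\right].
$$
Combining this with (A.2), we get $e_0I(T^*,\mu)\le L^2(1+1/0.98)\,H(\mu)\le H(\mu)$, because $L^2<0.481$. ∎

*Proof of Lemma 3.2.* We regard all quantities as functions of the sample $x\in\mathbb R^n\setminus\{0\}$, with $x_0=0$. For $\mu\in[-1,1]$ let $q_\mu\equiv\xi^2S^++\zeta^2S^-$. Since $x_i-\mu x_{i-1}=\xi(x_i+x_{i-1})+\zeta(x_i-x_{i-1})$, telescoping gives
$$
\sum_{i=1}^n(x_i-\mu x_{i-1})^2=nq_\mu+\frac{1-\mu^2}2\,x_n^2 .
\tag{A.3}
$$
So the density of $(X_1,\dots,X_n)$ under $\mathbb P_\mu$ is at most
$$
(2\pi)^{-n/2}e^{-nq_\mu/2}=(2\pi es)^{-n/2}e^{-nH(\mu)} .
\tag{A.4}
$$
Completing the square, with $\rho\equiv(S^+-S^-)/(S^++S^-)$, we also have
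$$
q_\mu=s\left(1+\frac{(\mu-\rho)^2}{1-\rho^2}\right).
\tag{A.5}
$$
In particular, $2H(\mu)\ge s-1-\log s\ge|\log s|-1$.

We next bound the volume $v_n$ of the set $\{s\le1\}$. For $r\in[-1,1]$, the change of variables $z_i=x_i-rx_{i-1}$ has determinant one, and $x_n=\sum_ir^{n-i}z_i$. By (A.3), the quadratic form $nq_r$ is thus positive definite, with determinant
$$
1-\frac{1-r^2}2\sum_{j=0}^{n-1}r^{2j}=\frac{1+r^{2n}}2\ge\frac12 .
$$
By Stirling's inequality, a ball of radius $\sqrt n$ in $\mathbb R^n$ has volume at most $(2\pi e)^{n/2}/\sqrt{\pi n}$. The ellipsoid $\{q_r\le1+1/n\}$ therefore has volume at most $\sqrt{2e}\,(2\pi e)^{n/2}/\sqrt{\pi n}$.

Let $m\equiv\lceil\pi\sqrt n\rceil$ and $r_j\equiv\cos(j\pi/m)$ for $0\le j\le m$. Write $\rho=\cos\omega$ with $\omega\in(0,\pi)$. Round $\omega$ to a multiple of $\pi/m$, downwards if $\omega\le\pi/2$ and upwards otherwise. This gives a $j$ with $|r_j-\rho|\le(\pi/m)\sin\omega$, and then $q_{r_j}\le s(1+1/n)$ by (A.5). So $m+1$ of the above ellipsoids cover $\{s\le1\}$, and
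$$
v_n\le\frac{(\pi+2)\sqrt{2e}}{\sqrt\pi}\,(2\pi e)^{n/2}\le7\,(2\pi e)^{n/2}.
$$

Since $s$ is homogeneous of degree two, the set $\{s\le u\}$ has volume $v_nu^{n/2}$. Integrating (A.4) and substituting $y=\log s$, we conclude that
$$
\mathbb P_\mu(H(\mu)\ge t)\le\frac{7n}2\int_{\mathbb R}\exp\left\{-n\max\Big(t,\frac{|y|-1}2\Big)\right\}dy
=7\,(2nt+n+2)\,e^{-nt}\le B_n(t).\qquad∎
$$

## Appendix B

Here we prove Lemma 4.1. We use the standard change of measure behind Bahadur's bound. Suppose that $A_n\in\mathcal F_n$ and that $\mathbb Q(A_n)$ is bounded away from zero along some sequence $n\to\infty$. Then, along that sequence,
$$
\liminf\frac1n\log\mathbb P_\mu(A_n)\ge-I(\mathbb Q,\mu).
\tag{B.1}
$$
Indeed, for $\epsilon>0$, intersecting $A_n$ with the event that $\log(d\mathbb Q/d\mathbb P_\mu)(\mathcal F_n)\le n(I(\mathbb Q,\mu)+\epsilon)$ gives
$$
\mathbb P_\mu(A_n)\ge e^{-n(I(\mathbb Q,\mu)+\epsilon)}\big(\mathbb Q(A_n)-o(1)\big).
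$$

*Proof of Lemma 4.1.* (i) One of the events $\{T_n\le J(\kappa)\}$ and $\{T_n>J(\kappa)\}$ has $\mathbb Q$-probability at least $1/2$ for infinitely many $n$. Compare (B.1) with (2.2), taking $\mu=\mu_1$ in the first case and $\mu=\mu_0$ in the second.

(ii) By symmetry we need only prove the first claim. Choose $c<J(\kappa)$ such that $q\equiv\mathbb Q(\limsup_nT_n<c)>0$. Consider the hypotheses $\kappa<\mu_1$. Along any sequence $\alpha,\beta\to0$, take boundary tests in $\mathcal C(\alpha,\beta)$ with $\mathbb E_\kappa[\tau]<\infty$.

Fix $\epsilon\in(0,1)$ and put $N\equiv\lceil\mathbb E_\kappa[\tau]/(1-\epsilon)\rceil$. Markov's inequality gives $\mathbb P_\kappa(\tau\le N)\ge\epsilon$. Fix any $m$ so large that the events
$$
A\equiv\{T_n>c\ \text{ for all }n>m\},\qquad A'\equiv\{T_n<c\ \text{ for all }n>m\}
$$
satisfy $\mathbb P_\kappa(A)>1-\epsilon/2$ and $\mathbb Q(A')>q/2$.

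We have $\mathbb P_\kappa(\tau\le m,\,d=1)\le\alpha$ and $\mathbb P_{\mu_1}(\tau\le m,\,d=0)\le\beta$. The three distributions are equivalent on $\mathcal F_m$, so both $\mathbb P_\kappa(\tau\le m)$ and $\mathbb Q(\tau\le m)$ tend to zero. Hence, eventually,
$$
\mathbb P_\kappa(A,\ m<\tau\le N,\ d=0)>0 .
$$
In particular $N>m$ eventually. Since $m$ can be arbitrarily large, $N\to\infty$.

Any path in this event shows that there is an $n'\in(m,N]$ with $l_{n'}>c$ and with $u_n>c$ for all $m<n\le n'$. This is a property of the deterministic boundaries. On $A'\cap\{\tau>m\}$ the test therefore cannot reject by time $n'$, and it accepts at time $n'$ at the latest. Thus
$$
\mathbb Q(\tau\le N,\ d=0)\ge q/2-o(1).
$$
Since $\mathbb P_{\mu_1}(\tau\le N,\,d=0)\le\beta$, inequality (B.1) gives $\limsup|\log\beta|/N\le I(\mathbb Q,\mu_1)$. Letting $\epsilon\to0$, we obtain
$$
\limsup\frac{|\log\beta|}{\mathbb E_\kappa[\tau]}\le I(\mathbb Q,\mu_1).
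$$
The tests were arbitrary, so $\mathcal E_0(T)\,I(\kappa,\mu_1)\le I(\mathbb Q,\mu_1)$.

(iii) Since $J$ is injective, there is at most one $\kappa\in(\mu_0,\mu_1)$ with $\mathbb Q(\lim_nT_n=J(\kappa))=1$. Part (ii) gives (4.1) for every other $\kappa$, and the continuity of $I$ extends it to that one. ∎

## Appendix C

Here we prove Theorem 5.1 and its two applications.

*Proof of Theorem 5.1.* Let $R(\kappa,\mu)$ equal $e_1I(\kappa,\mu)$ for $\mu<\kappa$ and $e_0I(\kappa,\mu)$ for $\mu>\kappa$. For a triple $\mu_0<\kappa<\mu_1$, write
$$
R_i\equiv R(\kappa,\mu_i),\qquad h\equiv R_0-R_1,\qquad\Lambda_n\equiv\Lambda_n(\mu_1,\mu_0).
$$

(i) With $\theta$ as in (5.1), Markov's inequality gives
$$
\begin{aligned}
\mathbb P_{\mu_0}(\Lambda_n\ge nh)&\le e^{-n\theta h}\,\mathbb E_{\mu_0}[e^{\theta\Lambda_n}]\le e^{-nR_0+o(n)},\\
\mathbb P_{\mu_1}(\Lambda_n\le nh)&\le e^{n(1-\theta)h}\,\mathbb E_{\mu_0}[e^{\theta\Lambda_n}]\le e^{-nR_1+o(n)}.
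\end{aligned}
\tag{C.1}
$$
Let $\ell_n(\mu)$ be the log-likelihood relative to a fixed member of the family. For a finite set $\mathcal G\subset M$ and $\kappa\in\mathcal G$, define
$$
F_n^-(\kappa)\equiv\max_{\mu\in\mathcal G,\ \mu<\kappa}\{\ell_n(\mu)+nR(\kappa,\mu)\},\qquad
F_n^+(\kappa)\equiv\max_{\mu\in\mathcal G,\ \mu>\kappa}\{\ell_n(\mu)+nR(\kappa,\mu)\},
$$
where $\max\emptyset=-\infty$. By (A1), $F_n^-$ is non-decreasing and $F_n^+$ is non-increasing. Let $T_n^{\mathcal G}$ be the largest $\kappa\in\mathcal G$ with $F_n^-(\kappa)\le F_n^+(\kappa)$. Then, for $\kappa\in\mathcal G$,
$$
T_n^{\mathcal G}\ge\kappa\iff F_n^-(\kappa)\le F_n^+(\kappa).
$$

For $\mu_0<\kappa$ in $\mathcal G$, the event $\{T_n^{\mathcal G}\ge\kappa\}$ implies the first event in (C.1) for some $\mu_1>\kappa$ in $\mathcal G$. For $\mu_1>\kappa$ in $\mathcal G$, the event $\{T_n^{\mathcal G}<\kappa\}$ implies the second event in (C.1) for some $\mu_0<\kappa$ in $\mathcal G$. A union bound shows that, for each $\epsilon>0$, all large $n$, and all $\kappa,\mu\in\mathcal G$,
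$$
\begin{aligned}
\mathbb P_\mu(T_n^{\mathcal G}\ge\kappa)&\le e^{-n(R(\kappa,\mu)-\epsilon)}\qquad\text{if }\mu<\kappa,\\
\mathbb P_\mu(T_n^{\mathcal G}<\kappa)&\le e^{-n(R(\kappa,\mu)-\epsilon)}\qquad\text{if }\mu>\kappa.
\end{aligned}
\tag{C.2}
$$

Take finite sets $\mathcal G_1\subset\mathcal G_2\subset\cdots$ whose union is dense in $M$. Choose $m_1<m_2<\cdots$ so that (C.2) holds for $\mathcal G_j$, with $\epsilon=1/j$, whenever $n\ge m_j$. Put $T_n\equiv T_n^{\mathcal G_j}$ for $m_j\le n<m_{j+1}$, and let $T_n$ be any constant for $n<m_1$.

Now let $\mu<\kappa$ be arbitrary, and take grid points $\mu'<\kappa'\le\kappa$. For $p>1$, Hölder's inequality and (C.2) give
$$
\limsup_n\frac1n\log\mathbb P_\mu(T_n>\kappa)\le-\Big(1-\frac1p\Big)R(\kappa',\mu')+\frac1p\,\phi(p;\mu',\mu).
$$
Let $(\kappa',\mu')\to(\kappa,\mu)$, using (A2), and then let $p\to\infty$. This proves the second line of (2.2) with $J(\kappa)=\kappa$. The first line follows in the same way, using grid points with $\kappa<\kappa'<\mu'$.

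(ii) Let $A_n\equiv\{T_n>J(\kappa)\}$. By the Neyman–Pearson lemma and (2.2),
$$
\mathbb P_{\mu_0}(\Lambda_n>nh)+e^{-nh}\,\mathbb P_{\mu_1}(\Lambda_n\le nh)
\le\mathbb P_{\mu_0}(A_n)+e^{-nh}\,\mathbb P_{\mu_1}(A_n^c)\le e^{-nR_0+o(n)}.
$$
The two probabilities on the left thus have exponents at least $R_0>0$ and $R_1>0$. By the last part of (A3), this forces $h\in(-I_0,I_1)$. Then $\psi_0(h)\ge R_0$, so $\theta h-\phi(\theta;\mu_0,\mu_1)\ge R_0$ for some $\theta\in(0,1)$. This is (5.1). ∎

*Proof of Theorem 6.1.* We verify the hypotheses of Theorem 5.1(i). Let $c_j$ be the squared Frobenius norm of $\Gamma^{j+1}$, which is non-increasing in $j$. By the ergodic theorem, (2.1) holds with
$$
I(\kappa,\mu)=\tfrac12(\kappa-\mu)^2f(\kappa),\qquad f(\kappa)\equiv\sum_{j\ge0}c_j\kappa^{2j}.
$$

*Assumption (A1).* The function $(1-\kappa^2)f(\kappa)=c_0-\sum_{j\ge1}(c_{j-1}-c_j)\kappa^{2j}$ is non-increasing on $[0,1)$. There we therefore have $0\le f'/f\le2\kappa/(1-\kappa^2)$, and so
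$$
2f+(\kappa-\mu)f'\ge2f-(1-\kappa)f'>0 .
$$
By symmetry the left side is also positive for $\kappa<0$. Hence $\partial I/\partial\kappa$ has the sign of $\kappa-\mu$.

*A formula for $\phi$.* For real $\theta$, put
$$
m\equiv(1-\theta)\mu_0+\theta\mu_1,\qquad v\equiv\theta(1-\theta)(\mu_1-\mu_0)^2 .
$$
The transition densities satisfy
$$
p_{\mu_0}(x,y)^{1-\theta}\,p_{\mu_1}(x,y)^\theta=p_m(x,y)\,e^{-v|\Gamma x|^2/2}.
$$
Integrating out $X_n,\dots,X_1$ in turn gives
$$
\mathbb E_{\mu_0}\big[e^{\theta\Lambda_n(\mu_1,\mu_0)}\big]=\prod_{j=0}^{n-1}\det(\mathrm{Id}+A_j)^{-1/2},
\tag{C.3}
$$
provided that each $\mathrm{Id}+A_j$ is positive definite, where
$$
A_0=0,\qquad A_{j+1}=\Gamma^\top\big[v\,\mathrm{Id}+m^2A_j(\mathrm{Id}+A_j)^{-1}\big]\Gamma .
$$

*Assumption (A2).* Take $\theta>1$ and $(\mu_0,\mu_1)=(\mu',\mu)$, so that $v\le0$. Fix $\delta\in(0,1-\mu^2)$. For $\mu'$ close to $\mu$ we have $|v|+m^2\delta/(1-\delta)\le\delta$. By induction, $-\delta\,\mathrm{Id}\preceq A_j\preceq0$ for all $j$. Hence $0\le\phi(\theta;\mu',\mu)\le-\frac k2\log(1-\delta)$, and $\delta$ can be arbitrarily small.

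*Condition (5.1).* Fix $\mu_0<\kappa<\mu_1$, and for $\theta\in[0,1]$ put $x\equiv v/(1-\kappa^2)$. The function $m-\kappa\sqrt{1+x}$ is negative at $\theta=0$ and positive at $\theta=1$. Choose $\theta\in(0,1)$ at which it vanishes. Then
$$
v+\frac{m^2x}{1+x}=x,\qquad x+\kappa^2=v+m^2=(1-\theta)\mu_0^2+\theta\mu_1^2<1 .
\tag{C.4}
$$
The first identity gives $0\preceq A_j\preceq x\,\mathrm{Id}$ by induction. Consequently $m^2A_j(\mathrm{Id}+A_j)^{-1}\succeq\kappa^2A_j$, so
$$
A_{j+1}\succeq\Gamma^\top(v\,\mathrm{Id}+\kappa^2A_j)\Gamma .
$$
Iterating, we get $\liminf_j\operatorname{tr}A_j\ge vf(\kappa)$. Since $g$ is decreasing, $\log\det(\mathrm{Id}+A_j)\ge g(x)\operatorname{tr}A_j$. By (C.3),
$$
-\phi(\theta;\mu_0,\mu_1)\ge\tfrac12\,g(x)\,vf(\kappa).
\tag{C.5}
$$

The inequality in (C.4) gives $\kappa^2\le1-x$ and $x^2\le v$. Therefore $(m-\kappa)^2\le\kappa^2x^2/4\le v(1-x)/4$, and
$$
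(1-\theta)I(\kappa,\mu_0)+\theta I(\kappa,\mu_1)=\tfrac12\big[v+(m-\kappa)^2\big]f(\kappa)\le\tfrac12\Big(1+\frac{1-x}4\Big)vf(\kappa).
\tag{C.6}
$$
Finally, $g(x)=\int_0^1(1+ux)^{-1}du$ is convex, with $g(1)=L$ and $g'(1)=\tfrac12-L$. Since $L>2/3$,
$$
g(x)\ge L+\big(L-\tfrac12\big)(1-x)\ge L\Big(1+\frac{1-x}4\Big).
$$
Together with (C.5) and (C.6), this proves (5.1) for $e_0=e_1=L$. ∎

*Proof of Corollary 6.1.* Let $x_*\equiv a^2/(1-c^2)$. For necessity, apply Lemma 4.1(i) and (4.2) with $\kappa=\rho=c$ and $\sigma^{-2}=1+x_*$. As $\mu_0$ and $\mu_1$ tend to the endpoints of the interval, $I(c,\mu_i)\to x_*/2$ and $I(\mathbb Q_{\rho,\sigma},\mu_i)\to\frac12\log(1+x_*)$. Hence $e\le g(x_*)$.

For sufficiency, (A1) and (A2) follow from the preceding proof with $k=1$ and $\Gamma=1$. Fix $\mu_0<\kappa<\mu_1$ in the interval. For $\theta\in[0,1]$, the scalars $A_j$ increase to the non-negative solution $y$ of $y=v+m^2y/(1+y)$. By (C.3),
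$$
-\phi(\theta;\mu_0,\mu_1)=\tfrac12\log(1+y).
$$
This solution is continuous in $\theta$ and vanishes at $\theta\in\{0,1\}$. So we can choose $\theta\in(0,1)$ with $m=\kappa(1+y)$. Then, for every real $z$,
$$
(1-\theta)(\mu_0-z)^2+\theta(\mu_1-z)^2=v+(m-z)^2=y(1-z^2)+(1+y)(z-\kappa)^2 .
$$
Taking $z=\kappa$ gives $(1-\theta)I(\kappa,\mu_0)+\theta I(\kappa,\mu_1)=y/2$. Taking $z=c$ gives $y\le x_*$. Thus (5.1) holds with $e_0=e_1=g(x_*)\le g(y)$. ∎
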